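\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}

\title{The Value of Each Random Bit in Proportional Interval Selection\\
with Long Advance Notice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-preemptive real-time scheduling on one machine when the weight of a job is its processing time $p$ and each job is announced at least $tp$ time units before its release. For $t\ge 1/2$, Borodin, He and Mottu obtain competitive ratios of $1/4$ for interval selection and $1/5$ for throughput. They show that no deterministic throughput algorithm reaches $1/2$, and ask how much randomization, or even one random bit, can help.

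For interval selection we determine the optimal ratio in the limit $t\to\infty$, for every number of fair random bits. It is $1/2$ with no bits, $3/5$ with one, $23/37$ with two, and $2/3$ with unlimited randomness. With $b$ bits it is given by an explicit recurrence and equals $2/3-(1/3+o(1))2^{-b}$. The impossibility results hold for every $t$. The algorithms come within $\varepsilon$ of them when $t$ is exponential in $2^b/\varepsilon$.

We also show that, with long notice, slack makes the problem strictly harder for every positive number of bits. For throughput, whatever the notice, one bit cannot beat $1/2$, and unlimited randomness stays bounded away from $2/3$.
\end{abstract}

\section{Introduction}

A scheduler that cannot interrupt its jobs is vulnerable to a long job arriving just after it has started a short one. The advance notice model of Mottu~\cite{Mottu} and Borodin, He and Mottu~\cite{BHM} protects it by requiring longer jobs to be announced earlier. A job $J=(a,r,p,d)$ becomes known at its announcement time $a$. It may be started at any time $\sigma$ with $r\le\sigma\le d-p$, and it then occupies the single machine during $[\sigma,\sigma+p)$. An input is a finite set of jobs, and it has \emph{$t$-advance-notice} if $r-a\ge tp$ for every job. A decision made at time $s$ may use all jobs announced up to and including time $s$.

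Throughout this paper there is no preemption and weights are proportional, so a scheduled job earns its processing time $p>0$. Maximizing the total earned is the \emph{throughput} problem. \emph{Interval selection} is the case without slack, where $d=r+p$. We then identify a job with the interval $[r,d)$.

The guarantees in~\cite{BHM} are $\frac14$ for intervals and $\frac15$ for throughput, and they stop improving at $t=\frac12$. That paper also shows that no deterministic throughput algorithm beats $\frac{t}{2t+1}$. It closes by asking which of its results randomization can strengthen, with particular attention to a single random bit. We ask how far long notice and randomness can go together.

An \emph{$m$-choice algorithm} selects one of $m$ deterministic algorithms uniformly at random. Using $b$ fair bits is the case $m=2^b$. Let $\rho_m(t)$ be the supremum of the competitive ratios of $m$-choice algorithms for interval selection with $t$-advance-notice, and let $\theta_m(t)$ be the same quantity for throughput. We write $\rho_\infty(t)$ and $\theta_\infty(t)$ when arbitrary randomization is allowed. Define
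\begin{equation}\label{eq:rec}
V_0=0,\qquad u_i=1+V_i,\qquad
V_m=\min_{\substack{i,j\ge0\\ i+j=m-1}}\frac{iu_i+ju_j+u_iu_j}{u_i+u_j}\quad(m\ge1).
\end{equation}
We prove the following.

\begin{itemize}
\item For interval selection, $\rho_m(t)\le V_m/m$ for every $m\ge1$ and every $t$ (Theorem~\ref{thm:lower}). This is tight in the limit of long notice, since $\rho_m(t)\ge V_m/m-O(m/\log t)$ (Theorem~\ref{thm:alg} and Corollary~\ref{cor:limit}).

\item With unlimited randomness, $\rho_\infty(t)\le\frac23$ for every $t$, and $\rho_\infty(t)\to\frac23$ as $t\to\infty$ (Theorem~\ref{thm:random}). No finite number of bits attains this limit, and $V_m/m=\frac23-\frac{1+o(1)}{3m}$.

\item For throughput and every $t$, we have $\theta_m(t)\le u_{m-1}/(m+1)$, which is strictly below $V_m/m$ when $m\ge2$ (Theorem~\ref{thm:slack}). Also $\theta_\infty(t)\le\frac23-10^{-5}$ (Theorem~\ref{thm:slackrandom}). We do not give matching algorithms for throughput.
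\end{itemize}

\begin{center}
\begin{tabular}{lccccc}
\toprule
Fair random bits & 0 & 1 & 2 & 3 & unlimited\\
\midrule
Intervals: optimal ratio as $t\to\infty$ & $1/2$ & $3/5$ & $23/37$ & $588/923$ & $2/3$\\
Throughput: no better than, for any $t$ & $1/2$ & $1/2$ & $11/20$ & $43/72$ & $2/3-10^{-5}$\\
\bottomrule
\end{tabular}
\end{center}

The hard interval instances are built by nesting a gadget of two barely overlapping intervals. The main work is to show that no other configuration is worse, for any $m$. We do this by slicing an arbitrary configuration along the level sets of a minimum cost flow potential. Each slice turns out to be at least as easy as the two-interval gadget.

\section{Related Work}

As in~\cite{BHM}, ratios are at most $1$. An algorithm is $\rho$-competitive if $\mathbb E[ALG]\ge\rho\cdot OPT$ on every input chosen independently of its random bits. Our hard instances can be built at any time scale, so allowing an additive constant would not affect the negative results.

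\textbf{Interval Selection}

With neither notice nor preemption, Lipton and Tomkins~\cite{LT} show that even randomized algorithms have no constant ratio for proportional weights. When a running interval may be revoked, Woeginger~\cite{Woeginger} shows that $\frac14$ is the optimal deterministic ratio for C-Benevolent weights, a class that includes proportional weights. For that class and model, Fung, Poon and Zheng~\cite{FPZ} obtain $\frac12$ with one random bit, and Epstein and Levin~\cite{EL} rule out randomized ratios above approximately $1/1.693$. Zheng, Cheng, Liu and Xu~\cite{ZCLX} study deterministic algorithms with a fixed lookahead for weighted intervals of unit length. Proportional notice differs from a fixed lookahead because, however large $t$ is, sufficiently short jobs still come as a surprise.

\textbf{Throughput Maximization}

The closest work to ours is~\cite{BHM,Mottu}. Their $\frac{t}{2t+1}$ bound waits for the algorithm to start a job with large slack and then announces many short jobs underneath it. All our negative results use this idea of hiding short jobs, and Theorem~\ref{thm:slack} also uses their job with large slack. Nested gadgets appear in the bound of~\cite{BHM} for unweighted throughput with revoking. In our setting the hidden jobs must themselves form a hard instance for the random outcomes that remain idle. For jobs of equal length and no notice, Chrobak et al.~\cite{CJST} show that one random bit improves on deterministic non-preemptive algorithms.

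\textbf{Limited Randomness}

It is standard to view a barely random algorithm as a team of coordinated deterministic algorithms~\cite{CJST,FPZ,CM}, and we do the same. An exact trade-off between random bits and competitive ratio was recently found for search on a line~\cite{Line}, and that paper asks for other problems with such a trade-off. Our flow network is a convex cost version of the classical flow formulation of interval scheduling on several machines; see Arkin and Silverberg~\cite{AS}.

\section{The Two-Interval Recurrence}

We think of an $m$-choice algorithm as $m$ \emph{copies}. Each has its own machine, all see the same input, and several may run the same job. The number $V_m$ will be the total that they can earn for each unit earned by $OPT$.

To see where~\eqref{eq:rec} comes from, offer two copies an interval of length $\frac35$, followed by a barely overlapping interval of length $\frac25$. If both take the first, we hide short jobs under it. The copies earn $\frac65$ in total, and $OPT$ earns nearly $1$. If they take different intervals, we hide under the second an instance on which one copy earns only half of the optimum. They then earn $1+\frac25\cdot\frac12=\frac65$ again.

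Let $Q(i,j)$ be the fraction in~\eqref{eq:rec}. With $x=u_j/(u_i+u_j)$ we have
\begin{equation}\label{eq:two}
Q(i,j)=x(j+u_i)+(1-x)i=xj+(1-x)(i+u_j).
\end{equation}
Clearing denominators shows that, for every real $W$,
\begin{equation}\label{eq:test}
W\le Q(i,j)\quad\Longleftrightarrow\quad \frac{W-i}{u_j}+\frac{W-j}{u_i}\le1,
\end{equation}
and that equality on one side is equivalent to equality on the other.

\begin{lemma}\label{lem:V}
The following hold for $m\ge1$.
\begin{enumerate}
\item[(a)] $(2m-1)/3\le V_m<2m/3$.
\item[(b)] $\frac12\le V_m-V_{m-1}\le1$.
\item[(c)] If $i\le j$ attain the minimum in~\eqref{eq:rec}, then $\frac12\le u_j/(u_i+u_j)<\frac23$.
\item[(d)] $2m/3-V_m\to\frac13$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction, $(2l+2)/3\le u_l\le(2l+3)/3$ for $0\le l<m$. Let $i\le j$ with $i+j=m-1$, and put $W=(2m-1)/3$, $\alpha=i+1$ and $\beta=j+1$. Then $W-i=(2\beta-\alpha)/3$ lies in $(0,u_j]$, and $W-j=(2\alpha-\beta)/3$. If $W\le j$, the sum in~\eqref{eq:test} is therefore at most $1$. Otherwise it is at most
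\[
\frac{2\beta-\alpha}{2\beta}+\frac{2\alpha-\beta}{2\alpha}
=2-\frac12\Big(\frac\alpha\beta+\frac\beta\alpha\Big)\le1 .
\]
This proves the lower bound. If $m=2k+1$, then $V_m\le Q(k,k)=k+u_k/2\le 2m/3-1/6$. If $m=2k$, take $(i,j)=(k-1,k)$ and $W=2m/3$. The sum in~\eqref{eq:test} is at least $\frac{k+3}{2k+3}+\frac{k}{2k+1}>1$, so $V_m<2m/3$.

(b) We have $V_1=\frac12$. By (a), all increments lie in $[\frac13,1]$, so $u_l$ is strictly increasing. For $m\ge2$, let $i\le j$ attain the minimum, so that $j\ge1$. Put $W=V_m-\frac12$. The first formula in~\eqref{eq:two} gives $V_m\ge i+xu_i\ge i+\frac12$, so $W\ge i$. Hence
\[
\frac{W-i}{u_{j-1}}+\frac{W-(j-1)}{u_i}
\ge\frac{V_m-i-\frac12}{u_j}+\frac{V_m-j+\frac12}{u_i}
=1+\frac1{2u_i}-\frac1{2u_j}\ge1 .
\]
By~\eqref{eq:test}, $V_{m-1}\le Q(i,j-1)\le W$.

(c) We have $x\ge\frac12$ because $u_j\ge u_i$. By (b), $u_i\ge1+i/2$. If $x\ge\frac23$, then
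$V_m=i+x(j-i+u_i)\ge\frac23(i+j+1)=2m/3$, contrary to (a).

(d) Let $c_m=2m/3-V_m\in[0,\frac13]$. From $Q(k,k)$ we get $c_{2k+1}\ge\frac16+c_k/2$. Also
\[
Q(k-1,k)=k-\frac{u_{k-1}}{u_{k-1}+u_k}+\frac{u_{k-1}u_k}{u_{k-1}+u_k}
\le k-\frac12+o(1)+\frac{u_{k-1}+u_k}4,
\]
so $c_{2k}\ge\frac16+(c_{k-1}+c_k)/4-o(1)$. Thus $c=\liminf c_m$ satisfies $c\ge\frac16+c/2$, which gives $c\ge\frac13$.
\end{proof}

\section{Interval Selection with Advance Notice}

\subsection{A Positive Result for Long Notice}

Fix integers $M,K\ge1$ and assume $t\ge16MK2^K$. We describe a deterministic recursive procedure, \textsc{Delegate}, that controls $M$ copies. The randomized algorithm simulates the procedure and follows one uniformly chosen copy.

A call receives $m\le M$ copies and a set $\cJ$ of jobs. Membership in $\cJ$ is a condition on the endpoints of a job, so it can be tested as jobs are announced. The first call receives all copies and all jobs. A call with no copies does nothing.

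A call works in blocks $B=[s,e)$ of length $T=e-s$. Let $\cK$ be the set of jobs of $\cJ$ that lie in $B$ and are announced by time $s$. A \emph{plan} gives each of the $m$ copies a set of pairwise disjoint jobs from $\cK$. Let $f(y)$ be the number of copies that the plan leaves idle at time $y$. Let $N$ be the number of planned jobs, counted with multiplicity, and let $P=\int_B(m-f(y))\,dy$ be their total length. The \emph{$\lambda$-cost} of the plan is
\[
\lambda N+\int_B U(f(y))\,dy,\qquad\text{where } U(f)=u_0+\dots+u_{f-1}\text{ and }U(0)=0.
\]
Let $C(\lambda)$ be the minimum $\lambda$-cost of a plan, and put $\lambda_k=T/(8K2^k)$ for $0\le k\le K$.

\begin{algorithm}[H]
\caption{\textsc{Delegate}, with $m\ge1$ copies and job set $\cJ$}
\begin{algorithmic}[1]
\State Wait until the first time $s$ at which a job of $\cJ$ is released. Let $e$ be the deadline of that job.
\State Call a job of $\cJ$ \emph{long} if $r-s\le Kp$.
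\While{some long job has $r<e<d$}
  \State $e\gets d$
\EndWhile
\State For the block $B=[s,e)$, choose $k\in\{0,\dots,K-1\}$ minimizing $C(\lambda_k)-C(\lambda_{k+1})$.
\State Set $\lambda=\lambda_k$ and commit the copies to a plan of minimum $\lambda$-cost.
\State Cut $B$ into segments at the endpoints of the planned jobs.
\For{each segment $Y$}
  \State Let $\cJ_Y$ be the jobs of $\cJ$ inside $Y$ that contain no endpoint of a planned job.
  \State Start a call on $\cJ_Y$ with the copies that the plan leaves idle on $Y$.
\EndFor
\State Remove from $\cJ$ all jobs with $r<e$, and return to line 1.
\end{algorithmic}
\end{algorithm}

A long job satisfies $a\le r-tp\le s$, so the block and the plan can be computed at time $s$. Each subcall uses only copies that are idle throughout its segment, so every copy runs a feasible schedule. Jobs are half-open, so a planned job contains its own left endpoint and is not passed to a subcall. The next lemma shows that plans are nonempty. Subcalls therefore have fewer jobs, and the recursion is finite.

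Lemmas~\ref{lem:size}--\ref{lem:key} concern one block and its chosen plan.

\begin{lemma}\label{lem:size}
We have $\lambda N\le2m^2T/K$ and $P\ge mT/16$.
\end{lemma}

\begin{proof}
Costs are nonnegative, and the empty plan gives $C(\lambda_0)\le U(m)T\le m^2T$. The choice of $k$ thus gives $C(\lambda)-C(\lambda/2)\le m^2T/K$. Evaluating the chosen plan at $\lambda/2$ gives $C(\lambda/2)\le C(\lambda)-\lambda N/2$. The first claim follows.

By construction, the long jobs in $\cK$ cover $B$. Take a minimal subfamily covering $[s+T/2,e)$. Each member satisfies $(K+1)p\ge d-s>T/2$, so $p\ge T/(4K)\ge2\lambda$. When a minimal cover is sorted by left endpoint, its odd-numbered members are pairwise disjoint, and so are its even-numbered members. One of these two classes has total length $\ell\ge T/4$. Giving that class to every copy costs at most
\[
m\ell/2+U(m)(T-\ell)\le U(m)(T-\ell/2)\le\tfrac78U(m)T,
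\]
because $U(m)\ge m$. The chosen plan costs at least $U(m)T-u_{m-1}P$. Hence $P\ge U(m)T/(8u_{m-1})$. Lemma~\ref{lem:V}(a) gives $U(m)\ge m(m+1)/3$ and $u_{m-1}\le(2m+1)/3$, so $P\ge mT/16$.
\end{proof}

The endpoints of the jobs in $\cK$ divide $B$ into \emph{pieces}. On each piece $f$ is constant.

\begin{lemma}\label{lem:potential}
There is a continuous function $H$ on $[s,e]$, linear on each piece, such that:
\begin{enumerate}
\item[(i)] on a piece with $f$ idle copies, $H'\le u_f$, and also $H'\ge u_{f-1}$ if $f\ge1$;
\item[(ii)] $H(d)-H(r)\le\lambda$ for every job of $\cJ$ inside $B$, with equality for planned jobs.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard facts about minimum cost flows~\cite[Chapter 9]{AMO}. With integer capacities and flow value, the minimum is attained by an integral flow. Also, for any minimum cost flow there are node potentials $H$ such that $H(w)-H(v)$ is at most the cost of each unsaturated arc $(v,w)$, and at least the cost of each arc $(v,w)$ with positive flow.

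Take the endpoints of the pieces as nodes. Across a piece of length $\ell$, place $m+1$ parallel forward arcs of capacity $1$ and costs $u_0\ell,\dots,u_m\ell$. For each job in $\cK$, add an uncapacitated arc from $r$ to $d$ of cost $\lambda$. A plan gives an $s$--$e$ flow of value $m$ and the same cost, using the $f$ cheapest parallel arcs on each piece. Conversely, an integral flow of value $m$ splits into $m$ paths, which give a plan of no greater cost. So the flow of the chosen plan has minimum cost.

Extend its potentials linearly across the pieces. On a piece with $f$ idle copies, the arc of cost $u_f\ell$ is unused, and the arc of cost $u_{f-1}\ell$ is used if $f\ge1$. This gives (i). The job arcs give (ii) for $\cK$. Any other job of $\cJ$ inside $B$ has $a>s$, and hence $p<T/t$. For such a job, (i) gives
$H(d)-H(r)\le u_mp\le2MT/t\le\lambda_K\le\lambda$.
\end{proof}

The next lemma compares an arbitrary block with the two-interval gadget. Its integral represents what the idle copies could earn from short jobs hidden outside $O$.

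\begin{lemma}\label{lem:key}
Let $O$ be the union of $q$ pairwise disjoint jobs of $\cJ$ inside $B$. Then
\[
P+\int_{B\setminus O}V_{f(y)}\,dy\ \ge\ V_mT-3\lambda q .
\]
\end{lemma}

\begin{proof}
Put $D=m-V_m$, so that $D>m/3$. Define
\[
z(y)=\begin{cases}D-f(y)&\text{if }y\in O,\\ D-f(y)+V_{f(y)}&\text{if }y\notin O.\end{cases}
\]
We must show that $\int_Bz\ge-3\lambda q$. On pieces where $H'\le0$ we have $f=0$, and hence $z>0$. For a level $h$, let $Y_h$ be the finite set of points $y$ interior to a piece with $H(y)=h$ and $H'(y)>0$. Changing variables on each increasing piece gives
\[
\int_Bz(y)\,dy\ge\int_{\mathbb R}S(h)\,dh,\qquad S(h)=\sum_{y\in Y_h}\frac{z(y)}{H'(y)} .
\]
We ignore the finitely many levels that $H$ takes at endpoints of pieces or of the $q$ jobs.

Follow one copy of the plan through the block. The function $H$ strictly increases while the copy is idle, and rises by $\lambda$ from the start to the end of each of its jobs. The copy is therefore idle at no more than one point of $Y_h$. If it is idle at such a point, then $H(s)<h<H(e)$. Summing over the copies gives
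\begin{equation}\label{eq:level}
\sum_{y\in Y_h}f(y)\le m .
\end{equation}

Call $y\in Y_h$ \emph{bad} if $f(y)>D$. Only bad points can contribute negatively to $S(h)$, and by~\eqref{eq:level} there are at most two of them. A bad point with $f$ idle copies contributes at least
\begin{equation}\label{eq:bad}
-\frac{f-D}{u_{f-1}}\ge-\frac32,
\end{equation}
since $u_{f-1}\ge2f/3$. Hence $S(h)\ge-3$ at every level.

Call $h$ \emph{skipped} if $H(r)<h<H(d)$ for one of the $q$ jobs. By Lemma~\ref{lem:potential}(ii), the skipped levels have measure at most $\lambda q$. It remains to show that $S(h)\ge0$ when $h$ is not skipped and $Y_h$ has a bad point.

For such a level, $H(s)<h<H(e)$. Partition $B$ into the $q$ jobs and the remaining stretches. One of these parts begins with $H<h$ and ends with $H>h$. That part is not a job, since $h$ is not skipped. It therefore contains a point $y_0\in Y_h\setminus O$. Write $f_0=f(y_0)$, and define
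\[
g(l)=\frac{D-l+V_l}{u_l}\qquad(0\le l\le m).
\]
By Lemma~\ref{lem:V}(b) the numerator is non-increasing in $l$, and it vanishes at $l=m$. So $g$ is nonnegative and non-increasing. Since $H'(y_0)\le u_{f_0}$, the point $y_0$ contributes at least $g(f_0)$. If no other point is bad, we are done. Two cases remain.

\textbf{Case 1.} Exactly one other point is bad, and it has $f_1$ idle copies. Put $i=m-f_1$ and $j=f_1-1$. Then $i+j=m-1$, so $V_m\le Q(i,j)$. Also $f_0\le i$ by~\eqref{eq:level}. Using~\eqref{eq:test},
\[
g(f_0)\ge g(i)=1-\frac{V_m-j}{u_i}\ge\frac{V_m-i}{u_j}=\frac{f_1-D}{u_{f_1-1}} .
\]

\textbf{Case 2.} Two other points are bad, and they have $f_1$ and $f_2$ idle copies. Then $f_0<m-2D<D$, so $f_0\le f_1-1$ and $f_0\le f_2-1$. Therefore
\[
\frac{f_1-D}{u_{f_1-1}}+\frac{f_2-D}{u_{f_2-1}}
\le\frac{m-f_0-2D}{u_{f_0}}\le\frac{D-f_0}{u_{f_0}}\le g(f_0).
\]

In both cases $y_0$ pays for the negative contributions in~\eqref{eq:bad}, so $S(h)\ge0$.
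\end{proof}

\begin{theorem}\label{thm:alg}
Let $M,K\ge1$ be integers and $t\ge16MK2^K$. For proportional interval selection with $t$-advance-notice, there is a non-preemptive $M$-choice algorithm with competitive ratio at least
\[
\frac{V_M}{M}\cdot\frac1{1+208M/K}.
\]
\end{theorem}

\begin{proof}
Let $\delta=208M/K$. We show by induction on $|\cJ|$ that a call with $m$ copies, together with its subcalls, earns at least $V_m\cdot OPT(\cJ)/(1+\delta)$. This is trivial if $m=0$ or $\cJ$ is empty.

Fix an optimal solution for $\cJ$. Each of its jobs is released in exactly one block of the call. Divide the optimal jobs released in a block $B=[s,e)$ into three groups. We identify each group with its union and write $|O_i|$ for its total length.
\begin{itemize}
\item $O_0$ consists of the job with $r<e<d$, if there is one. This job is not long, so $|O_0|\le T/K$.
\item $O_1$ consists of the jobs inside $B$ that contain an endpoint of a planned job. There are at most $2N$ of them.
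\item $O_2$ consists of the remaining jobs. Each of them belongs to a subcall.
\end{itemize}
Let $E$ be the total earned by the subcalls of this block. By induction, $(1+\delta)E\ge\int_{O_2}V_{f(y)}\,dy$. Apply Lemma~\ref{lem:key} to $O_1$, and use $V_{f(y)}\le V_m$ on $B\setminus(O_1\cup O_2)$. This gives
\[
V_m(|O_1|+|O_2|)\le P+(1+\delta)E+6\lambda N .
\]
By Lemma~\ref{lem:size},
\[
V_m|O_0|+6\lambda N\le13m^2T/K\le208mP/K\le\delta P .
\]
So $V_m(|O_0|+|O_1|+|O_2|)\le(1+\delta)(P+E)$. Summing over the blocks completes the induction. A uniformly chosen copy earns, in expectation, a $1/M$ share of the total earned by the first call.
\end{proof}

\subsection{A Matching Negative Result for Limited Randomness}

An adversary can simulate all $m$ copies. It may therefore react to their decisions and still produce a single input that does not depend on which copy is chosen. We need gadgets in which the optimum is busy almost all the time, so that they can be nested with almost no loss.

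A \emph{filling} of a time interval $X$ is a finite set of intervals inside $X$ that have $t$-advance-notice and are all announced strictly after $X$ begins. It is \emph{$\omega$-dense} if it has a pairwise disjoint subset of total length at least $\omega|X|$.

\begin{lemma}\label{lem:fill}
Let $t\ge0$, $\eta>0$ and $m\ge0$. Fix a bounded time interval $X$, any $m$ deterministic non-preemptive algorithms, and any earlier announcements. There is a $(1-\eta)$-dense filling of $X$ from which the algorithms together earn at most $(V_m+m\eta)|X|$.
\end{lemma}

\begin{proof}
Fix $0<\delta<\frac12$ and let $\eta_k=(2/3)^k+3\delta$, so that $\eta_k=\delta+\frac23\eta_{k-1}$. By induction on $k$, for all $m$ simultaneously, we construct a $(1-\delta)^{k+1}$-dense filling from which the algorithms earn at most $(V_m+m\eta_k)|X|$. We call $k$ its depth. Taking $k$ large and then $\delta$ small proves the lemma.

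Leave the first $\delta|X|$ time units empty, and divide the rest of $X$ into equal \emph{cells} of length at most $\delta|X|/(2t+2)$. Halfway through the empty part, announce the top-level jobs of all cells. These jobs lie inside their cells, so they have $t$-advance-notice. If $k=0$ or $m=0$, the only job of a cell is the cell itself, and both claims are immediate.

Otherwise, let $i\le j$ attain the minimum in~\eqref{eq:rec}, and let $x=u_j/(u_i+u_j)$. By Lemma~\ref{lem:V}(c), $\frac12\le x<\frac23$. Rescale a cell to $[0,1)$. Its top-level jobs are the two overlapping intervals
\[
L=[0,x)\qquad\text{and}\qquad R=[x-\delta,1).
\]
Let $n$ be the number of algorithms that start $L$ at time $0$.

\textbf{Case 1.} Suppose $n\ge j+1$. Place a filling of depth $k-1$ in $[0,x-\delta)$, built against the other $f=m-n\le i$ algorithms. The algorithms running $L$ can take no other job of the cell. The total earned from the cell is thus at most $F_1(f)+m(\delta+\frac23\eta_{k-1})$, where
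\[
F_1(f)=x(m-f+V_f)+(1-x)f .
\]
By Lemma~\ref{lem:V}(b), $F_1(f+1)-F_1(f)\ge1-\frac32x\ge0$. Hence $F_1(f)\le F_1(i)=V_m$ by~\eqref{eq:two}. The optimum takes $R$ and the dense subset of the inner filling.

\textbf{Case 2.} Suppose $n\le j$. Let $c\le m-n$ be the number of algorithms that start $R$. Place a filling of depth $k-1$ in $[x,1)$, built against the other $m-c$ algorithms. Lemma~\ref{lem:V}(b) gives $c+V_{m-c}\le m-n+V_n$. The total earned from the cell is thus at most $F_2(n)+m(\delta+\frac23\eta_{k-1})$, where
\[
F_2(n)=xn+(1-x)(m-n+V_n).
\]
Here $F_2(n+1)-F_2(n)\ge x-\frac12(1-x)\ge0$. Hence $F_2(n)\le F_2(j)=V_m$ by~\eqref{eq:two}. The optimum takes $L$ and the dense subset of the inner filling.

In both cases, the inner jobs are announced strictly after the decisions that determined where they go. The algorithms earn at most $V_m+m\eta_k$ per unit length of the cell, and the optimum covers at least a $(1-\delta)^k$ fraction of it. Treating the cells from left to right completes the induction.
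\end{proof}

\begin{theorem}\label{thm:lower}
For every $m\ge1$ and $t\ge0$, no non-preemptive $m$-choice algorithm for proportional interval selection with $t$-advance-notice has competitive ratio greater than $V_m/m$.
\end{theorem}

\begin{proof}
On the filling of Lemma~\ref{lem:fill}, $\mathbb E[ALG]/OPT\le(V_m/m+\eta)/(1-\eta)$. Let $\eta\to0$.
\end{proof}

\begin{corollary}\label{cor:limit}
For $m\ge1$ and $t\ge2$, we have $V_m/m-O(m/\log t)\le\rho_m(t)\le V_m/m$, with an absolute implied constant. In particular, $\rho_m(t)\to V_m/m$ as $t\to\infty$.
\end{corollary}

\begin{proof}
The first inequality is trivial if $t$ is bounded or $m>\log_2t$. Otherwise, apply Theorem~\ref{thm:alg} with $M=m$ and $K=\lfloor\frac12\log_2t\rfloor$. The second inequality is Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Unlimited Randomness}

Against arbitrary randomization, we replace the adversary's observations by coin tosses.

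\begin{lemma}\label{lem:randomfill}
For every $t\ge0$, $\eta>0$ and bounded time interval $X$, there is a finitely supported distribution on $(1-\eta)$-dense fillings of $X$ with the following property. For any fixed set of other jobs in the input, every deterministic non-preemptive algorithm earns at most $(\frac23+\eta)|X|$ from the filling in expectation.
\end{lemma}

\begin{proof}
Use the construction of Lemma~\ref{lem:fill} with $x=\frac12$. In each cell, an independent fair coin decides whether the inner filling goes in $[0,\frac12-\delta)$ or in $[\frac12,1)$. The density bound is unchanged. We show by induction that at depth $k$ the algorithm earns at most $\gamma_k=\frac23+\eta_k$ per unit length in expectation. This holds at depth $0$ because $\gamma_0\ge1$.

For $k\ge1$, consider one cell and fix all coins outside it. The decision to start $L$ does not depend on the coins of the cell. If the algorithm starts $L$, it can use the inner filling only when that filling is on the right. It then earns at most $\frac12+\gamma_{k-1}/4$ in expectation.

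Suppose that it does not start $L$. If the inner filling is on the left, it earns at most $\frac12+\delta+\gamma_{k-1}/2$ in expectation. If the inner filling is on the right, all remaining jobs of the cell lie inside $R$, so it earns at most $\frac12+\delta$. For either decision about $L$, the expectation is at most $\frac12+\delta+\gamma_{k-1}/4\le\gamma_k$.
\end{proof}

\begin{theorem}\label{thm:random}
For every $t\ge0$, no randomized non-preemptive algorithm for proportional interval selection with $t$-advance-notice has competitive ratio greater than $\frac23$. As $t\to\infty$, $\rho_\infty(t)\ge\frac23-O(1/\sqrt{\log t})$.
\end{theorem}

\begin{proof}
Following Yao's principle~\cite{Yao}, average Lemma~\ref{lem:randomfill} over the random choices of the algorithm. Some fixed filling then has $\mathbb E[ALG]\le(\frac23+\eta)|X|$ and $OPT\ge(1-\eta)|X|$. Let $\eta\to0$. For the second claim, use Corollary~\ref{cor:limit} and Lemma~\ref{lem:V}(a), with $m$ a power of two of order $\sqrt{\log t}$.
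\end{proof}

\section{Throughput with Advance Notice}

We now show that these optimal ratios do not extend to throughput once there is at least one random bit. Each hard instance has just one job with positive slack.

\subsection{Impossibility Result for Limited Randomness}

\begin{theorem}\label{thm:slack}
For every $m\ge1$ and $t\ge0$, no non-preemptive $m$-choice algorithm for proportional throughput with $t$-advance-notice has competitive ratio greater than $\beta_m=u_{m-1}/(m+1)$. We have $\beta_2=\frac12$, and $\beta_m<V_m/m$ for all $m\ge2$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:V}(b) gives $\beta_m\ge\frac12$. It also gives, for $1\le n\le m$,
\begin{equation}\label{eq:beta}
n+V_{m-n}\le u_{m-1}+\frac{n-1}2\le\beta_m(m+n).
\end{equation}
At time $0$, announce a job $J^*$ with $p=1$, $r=t$ and $d=t+2m+1$. Divide its window $[r,d)$ into slots of length $\eta$, where $1/\eta$ is a large integer. At the beginning of each slot, let $n$ be the number of copies that have started $J^*$ and will be running it throughout the slot. If $n=0$, leave the slot empty. Otherwise, fill it by Lemma~\ref{lem:fill} against the other $m-n$ copies. Let $Z$ be the total length of the filled slots.

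Each copy spends at most $2\eta$ time on $J^*$ outside the slots in which it is counted. Also, the sum of $\eta n$ over all slots is at most $m$. By~\eqref{eq:beta}, the copies together earn at most
\[
2m\eta+\sum_{\text{filled slots}}\eta\,(n+V_{m-n}+m\eta)
\le2m\eta+\beta_m(mZ+m)+m\eta Z
\le m(\beta_m+2\eta)(1+Z).
\]
All filled slots lie within the at most $m$ executions of $J^*$. The rest of the window has length at least $m+1$ and at most $m+1$ components, so $J^*$ fits in one of them. Hence $OPT\ge1+(1-\eta)Z$, and the ratio is at most $(\beta_m+2\eta)/(1-\eta)$. Let $\eta\to0$.

Finally, $u_1=\frac32$ gives $\beta_2=\frac12$. For $m\ge2$, Lemma~\ref{lem:V}(b) and $V_2=\frac65$ give $V_m>m/2$. Therefore $\beta_m\le(V_m+\frac12)/(m+1)<V_m/m$.
\end{proof}

\subsection{Impossibility Result for Unlimited Randomness}

Since $\beta_m\to\frac23$, unlimited randomness needs a separate argument. We give the job with slack a free place to run, but one that cannot be recognized in time. The constant below is not optimized.

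\begin{theorem}\label{thm:slackrandom}
For every $t\ge0$, no randomized non-preemptive algorithm for proportional throughput with $t$-advance-notice has competitive ratio greater than $\frac23-10^{-5}$.
\end{theorem}

\begin{proof}
At time $0$, announce a job $J^*$ with $p=3$, $r=3t$ and $d=3t+6144$. Divide its window into $6144$ unit slots. Independently, each slot is empty with probability $\frac18$, and otherwise receives a random filling from Lemma~\ref{lem:randomfill}. The expected number of filled slots is $5376$.

Group the slots into $2048$ consecutive triples. Some triple is entirely empty with probability $1-(1-\frac1{512})^{2048}>0.98$, and in that event the optimum can run $J^*$ there. Hence
\[
\mathbb E[OPT]\ge5376(1-\eta)+2.94 .
\]

Fix a deterministic algorithm and put $\gamma=\frac23+\eta$. Call a slot \emph{blocked} if the algorithm runs $J^*$ throughout it. This is decided by the beginning of the slot, before anything in the slot is announced. Conditioned on the contents of all other slots, the algorithm earns nothing from the filling of a blocked slot, and at most $\frac78\gamma$ in expectation from that of an unblocked one. Running $J^*$ earns $3$ and blocks at least two slots. Therefore
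\[
\mathbb E[ALG]\le5376\gamma+\Pr[J^*\text{ is run}]\cdot\Big(3-\frac74\gamma\Big)\le5376\gamma+\frac{11}6 .
\]
Averaging extends this bound to randomized algorithms. Letting $\eta\to0$, the competitive ratio is at most $(3584+\frac{11}6)/5378.94<\frac23-10^{-5}$.
\end{proof}

\section{Conclusion}

For non-preemptive interval selection with proportional weights, long notice and randomization raise the ratio $\frac14$ of~\cite{BHM} arbitrarily close to $\frac23$, and no further. The recurrence~\eqref{eq:rec} gives the exact limit for each number of fair bits. The first bit raises the limit from $\frac12$ to $\frac35$, and asymptotically each further bit halves the remaining distance to $\frac23$. With a single job of positive slack, one bit no longer suffices to exceed $\frac12$.

Our analysis needs notice exponential in $m/\varepsilon$ to come within $\varepsilon$ of $V_m/m$. Is polynomial notice enough, and what is $\rho_m(t)$ for a fixed $t$?

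For throughput we have proved only impossibility results. Can two or more bits exceed $\frac12$ when the notice is long, and what is $\lim_{t\to\infty}\theta_\infty(t)$? It would also be interesting to know whether the ratios $V_m/m$ can be approached for intervals under every C-Benevolent weight function, and how they change when revoking is allowed.

\end{document}
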